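# A Short Proof that Proximal Points Lie on the Primal Track for Some Nonconvex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ have a strongly transversal primal-dual gradient structure at $\bar x$ that is valid along the associated primal track. Suppose that $f$ is subdifferentially regular on the track, prox-regular at $\bar x$ and prox-bounded, with $0\in\operatorname{ri}\partial f(\bar x)$. A theorem of Mifflin and Sagastizábal says that, for large prox-parameters, points near $\bar x$ have their proximal points on the track, and it gives the shortest subgradient there. We derive both conclusions from one linear equation whose small solutions are subgradients. The proof uses only first-order calculus, linear algebra and the definitions. It also yields existence and uniqueness of the proximal point, and it allows the prox-parameter to vary.

*AMS Subject Classification.* Primary: 90C31, 49J52; Secondary: 65K10

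KEY WORDS: proximal point, $\mathcal{VU}$-decomposition, prox-regularity.

## 1 Introduction

Suppose that a nonsmooth function $f$ is to be minimized on $\mathbb R^n$. Its kinks near a solution $\bar x$ often form a manifold on which $f$ is smooth, so that Newton steps can be taken once the manifold is reached. In the $\mathcal{VU}$-theory originating in [6], a parametrization $\chi(u)$ of this manifold is called a *primal track*. Mifflin and Sagastizábal showed that a proximal step reaches the track, first for convex functions [9] and then for certain prox-regular functions with primal-dual gradient (`pdg`) structure [11, Thm. 5.3]. The latter theorem also gives a formula for the shortest subgradient at the proximal point. Our purpose is to give a simpler proof of it.

The idea can be seen in the nonconvex example
$$f(x_1,x_2)=|x_2-x_1^2|+\tfrac12x_1^2,\qquad \chi(u)=(u,u^2)^\top,\qquad f(\chi(u))=\tfrac12u^2 .$$
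If $f$ had a gradient $g$ at $\chi(u)$, the chain rule would give $g_1+2ug_2=u$. The subgradients at $\chi(u)$ are exactly the solutions of this equation with $|g_2|\le1$. In particular, *every small solution is a subgradient*. The same holds under the general assumptions, and the theorem follows by looking at two small solutions. One is the solution of least norm. The other is $\mu(x-q)$, where $q$ minimizes $f+\frac\mu2|\cdot-x|^2$ over a compact piece of the track.

The closest earlier proofs follow two routes. The first starts from the proximal point, whose existence, uniqueness and continuity come from the theory of prox-regular functions [13], [14, Prop. 13.37]. An identification theorem for partly smooth functions [7] then places it on the manifold. This is the route of [11], which takes partial smoothness from [10] and identification from Hare and Lewis [5]. Identification was proved again by Drusvyatskiy and Lewis [3], and the shortest argument for it that we know is that of Wu, Lee and Xie [15, Lemma 3.5]. To obtain the theorem from that argument, one must still supply the properties of the proximal mapping, verify partial smoothness and prove the subgradient formula.

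The second route solves the proximal problem on the manifold and then shows that the solution is optimal in $\mathbb R^n$. It appears in Daniilidis, Hare and Malick [2, Thm. 28], building on [7, Sec. 5], and is refined by Bareilles, Iutzeler and Malick [1, Thm. 3.1]; see also [4] for related results. The proof in [1] bounds a Riemannian Hessian from below and applies the implicit function theorem to the optimality system. It then uses separation and a subsequence to preserve the relative interior condition, and ends by invoking a first-order characterization of proximal points.

We borrow the plan of the second route, but need none of these steps. Any minimizer over a compact piece of the track will serve, and completing a square shows that it is the unique global minimizer. The lemma that makes this work also gives the subgradient formula. The later papers just cited treat general partly smooth functions, and [1], [2], [4] also prove that the proximal mapping is $C^1$. We do not reprove those extensions.

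Section 2 recalls `pdg` structure, including one point where the definition in [11] must be read as it is used there rather than literally. Section 3 treats the linear equation and the shortest subgradient. Section 4 proves the theorem. Vectors are columns, $J$ denotes a Jacobian and $|\cdot|$ is the Euclidean norm.

## 2 Notation. Structure and primal track

Let $f:\mathbb R^n\to\bar{\mathbb R}$ be lower semicontinuous. At a point $p$ where $f$ is finite, $\partial f(p)$ is the set of $g$ such that $(g,-1)$ lies in the limiting normal cone to $\operatorname{epi}f$ at $(p,f(p))$. Using the closed convex hull of this cone instead gives the Clarke subdifferential $\overline\partial f(p)$. If $f$ is subdifferentially regular at $p$, the cone is already closed and convex, so $\partial f(p)=\overline\partial f(p)$; see [14, Chs. 6 and 8].

### 2.1 `pdg` structure

Let $f_0,\dots,f_{m_1}$ and $\varphi_1,\dots,\varphi_{m_2}$ be $C^2$ on a ball $B$ about $\bar x$. Put $m:=m_1+m_2$ and
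$$c:=(f_1-f_0,\dots,f_{m_1}-f_0,\varphi_1,\dots,\varphi_{m_2})^\top,\qquad \mathcal M:=\{p\in B:c(p)=0\}.$$
These functions and a closed convex set $\Delta$ of vectors $\alpha=(\alpha_0,\dots,\alpha_m)$ form a `pdg` *structure for $f$ at $\bar x$ relative to* $\mathcal P\subseteq B$ when the following hold.

(i) The set $\mathcal M$ contains $\bar x$, and its points near $\bar x$ belong to $\mathcal P$.

(ii) For each $\alpha\in\Delta$, the entries $\alpha_0,\dots,\alpha_{m_1}$ are nonnegative and sum to $1$. The first $1+m_1$ unit vectors belong to $\Delta$. For each $\ell=1,\dots,m_2$, some $\alpha\in\Delta$ has $\alpha_{m_1+\ell}$ as the only nonzero one among its last $m_2$ entries.

(iii) For $p\in\mathcal P$, the value $f(p)$ is one of the $f_i(p)$, and $\overline\partial f(p)$ consists of the vectors
$$\sum_{i=0}^{m_1}\alpha_i\nabla f_i(p)+\sum_{\ell=1}^{m_2}\alpha_{m_1+\ell}\nabla\varphi_\ell(p)$$
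with $\alpha\in\Delta$, where $\alpha_i=0$ if $f_i(p)\ne f(p)$ and $\alpha_{m_1+\ell}=0$ if $\varphi_\ell(p)\ne0$.

The structure is *strongly transversal* if $\bar V:=Jc(\bar x)^\top$ has rank $m$.

**Remark 2.1.** The inclusion in (i) is called *primal feasibility* in [11]. It is treated there as a consequence of the definition [11, Thm. 3.1(v)] and is used throughout. The printed definition, however, only requires $\mathcal P$ to contain those points of $\mathcal M$ where $f=f_0$. Under that literal reading, [11, Thm. 5.3] would be false. Take $f(x)=|x_2|$ on $\mathbb R^2$, $f_0=-f_1=x_2-x_1^2$, $m_2=0$, $\bar x=0$ and $\mathcal P=\{0\}$, with $\Delta$ the unit simplex. All the other hypotheses hold, but for $t\neq0$ the point $(t,0)^\top$ is its own proximal point and is not on the parabola $\mathcal M$. We have therefore stated (i) in the form that [11] uses.

From now on $f$ has a strongly transversal `pdg` structure at $\bar x$. At points of $\mathcal M\cap\mathcal P$ every $f_i$ equals $f$ and every $\varphi_\ell$ vanishes, so all $\alpha\in\Delta$ are allowed in (iii). Eliminating $\alpha_0=1-\alpha_1-\dots-\alpha_{m_1}$ gives
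$$f(p)=f_0(p),\qquad \overline\partial f(p)=\nabla f_0(p)+Jc(p)^\top D\qquad\text{for }p\in\mathcal M\text{ near }\bar x,\tag{1}$$
where $D:=\{(\alpha_1,\dots,\alpha_m)^\top:\alpha\in\Delta\}$. By (ii), $D$ contains $0$ and a basis of $\mathbb R^m$, so its affine hull is $\mathbb R^m$.

### 2.2 $\mathcal{VU}$-decomposition and the primal track

Let $\mathcal V$ be the subspace parallel to the affine hull of $\overline\partial f(\bar x)$, and let $\bar U$ be an orthonormal basis matrix for $\mathcal U:=\mathcal V^\perp$. By (1), $\overline\partial f(\bar x)$ is the image of $D$ under an injective affine map. Hence
$$\mathcal V=\operatorname{range}\bar V,\qquad \operatorname{ri}\overline\partial f(\bar x)=\nabla f_0(\bar x)+\bar V\operatorname{int}D.\tag{2}$$

The system $c(\bar x+\bar Uu+\bar Vv)=0$ has the nonsingular $v$-Jacobian $\bar V^\top\bar V$ at $(0,0)$. The implicit function theorem gives a locally unique $C^2$ solution $v(u)$ with $v(0)=0$. The *primal track* and the value of $f$ along it are
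$$\chi(u):=\bar x+\bar Uu+\bar Vv(u),\qquad L(u):=f(\chi(u))=f_0(\chi(u)).$$
The function $L$ is denoted by $L_I(\cdot\,;0)$ in [11]. The track parametrizes $\mathcal M$ near $\bar x$, and
$$u=\bar U^\top(\chi(u)-\bar x).\tag{3}$$
Differentiating (3) shows that $J\chi(u)$ has full column rank $n-m$. The cases $m=0$ and $m=n$ are included, with the usual conventions for empty matrices.

## 3 Primal-dual results along the track

The linear equation announced in the introduction is
$$J\chi(u)^\top g=\nabla L(u),\tag{4}$$
with unknown $g\in\mathbb R^n$. Local affine descriptions of the subdifferential are known for partly smooth functions; see [3] and [8, Thm. 5.5]. Here the description follows from continuity of the multipliers, an idea also used in [11, Thm. 4.2(iii)].

**Lemma 3.1.** *Suppose that $0\in\operatorname{ri}\overline\partial f(\bar x)$. There is an $\varepsilon>0$ such that, for $|u|\le\varepsilon$,*

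(i) *every $g\in\overline\partial f(\chi(u))$ solves (4);*

(ii) *every solution of (4) with $|g|\le\varepsilon$ belongs to $\overline\partial f(\chi(u))$.*

*In particular, $\nabla L(0)=0$.*

*Proof.* For small $u$, the matrix $V(u):=Jc(\chi(u))^\top$ has rank $m$. Differentiating $c\circ\chi=0$ and $f_0\circ\chi=L$ gives
$$J\chi(u)^\top V(u)=0,\qquad J\chi(u)^\top\nabla f_0(\chi(u))=\nabla L(u).$$
Since $J\chi(u)$ has rank $n-m$, the solutions of (4) are exactly the vectors
$$g=\nabla f_0(\chi(u))+V(u)\beta,\qquad\beta\in\mathbb R^m.$$
By (1), the subgradients are those with $\beta\in D$. This proves (i). The coefficient vector is
$$\beta=[V(u)^\top V(u)]^{-1}V(u)^\top\big(g-\nabla f_0(\chi(u))\big).$$
This expression is continuous in $(u,g)$, and by (2) its value at $(0,0)$ lies in $\operatorname{int}D$. This proves (ii). For the last assertion, take $u=0$ and $g=0$ in (i). □

The *dual track* is defined by
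$$\gamma(u):=J\chi(u)\,[J\chi(u)^\top J\chi(u)]^{-1}\nabla L(u).$$

**Corollary 3.2.** *If $0\in\operatorname{ri}\overline\partial f(\bar x)$, then $\gamma(u)=\operatorname{argmin}\{|g|^2:g\in\overline\partial f(\chi(u))\}$ for all small $u$.*

*Proof.* The vector $\gamma(u)$ is the unique least-norm solution of (4), and it tends to $\gamma(0)=0$ as $u\to0$. For small $u$ it is therefore a subgradient by Lemma 3.1(ii), and every other subgradient is longer by Lemma 3.1(i). □

## 4 Proximal points and the primal track

The remaining assumptions are those of [11, Thm. 5.3], except that prox-regularity is required only for the zero subgradient.

**(A1)** $f$ is subdifferentially regular at each $p\in\mathcal M$ near $\bar x$, and $0\in\operatorname{ri}\partial f(\bar x)$.

**(A2)** $f$ is *prox-regular* at $\bar x$ for $0$. That is, there is a $\rho>0$ such that
$$f(w)\ge f(q)+g^\top(w-q)-\frac\rho2|w-q|^2\tag{5}$$
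whenever $w$ and $q$ are near $\bar x$, $f(q)$ is near $f(\bar x)$, and $g\in\partial f(q)$ is near $0$.

**(A3)** $f$ is *prox-bounded*. That is, $f+\frac r2|\cdot|^2$ is bounded below for some $r\in\mathbb R$.

We first remove the restriction on $w$ by the standard device of enlarging $\rho$; compare [13], [14].

**Lemma 4.1.** *Under (A1)–(A3) there are $\varepsilon>0$ and $\rho\ge1$ such that (5) holds for all $w\in\mathbb R^n$ whenever $q=\chi(u)$, $|u|\le\varepsilon$, and $g$ is a solution of (4) with $|g|\le\varepsilon$.*

*Proof.* For $\varepsilon$ small, Lemma 3.1(ii) and (A1) give $g\in\partial f(q)$. Both $q=\chi(u)$ and $f(q)=L(u)$ are continuous in $u$. So, after reducing $\varepsilon$, (A2) gives (5) when $t:=|w-q|\le\varepsilon$.

Now let $t>\varepsilon$. The quantities $q$, $f(q)$ and $g$ are bounded, and $|w|\le|q|+t$. By (A3) there is thus a constant $C>0$, independent of $u$, $g$ and $w$, such that
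$$f(q)+g^\top(w-q)-f(w)\le C(1+t^2)\le C(\varepsilon^{-2}+1)\,t^2 .$$
It suffices to increase $\rho$ so that $\rho\ge1$ and $\rho\ge2C(\varepsilon^{-2}+1)$. □

We can now prove the main result.

**Theorem 4.2.** *Let $f$ have a strongly transversal `pdg` structure at $\bar x$, as in Section 2.1, and satisfy (A1)–(A3). There are $\bar\mu,\delta>0$ with the following property. If $\mu\ge\bar\mu$ and $\mu|x-\bar x|\le\delta$, then $f+\frac\mu2|\cdot-x|^2$ has a unique minimizer $p_\mu(x)$ on $\mathbb R^n$. Moreover, with $u:=\bar U^\top(p_\mu(x)-\bar x)$,*
$$p_\mu(x)=\chi(u)\qquad\text{and}\qquad\gamma(u)=\operatorname{argmin}\{|g|^2:g\in\overline\partial f(p_\mu(x))\}.\tag{6}$$
*In particular, for each $\mu\ge\bar\mu$ and each sequence $x_k\to\bar x$, (6) holds with $x=x_k$ for all large $k$.*

*Proof.* Take $\varepsilon$ and $\rho$ from Lemma 4.1, with $\varepsilon$ so small that Corollary 3.2 applies for $|u|\le\varepsilon$. Set $\bar\mu:=2\rho$ and $\delta:=\varepsilon/5$.

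Let $F:=f+\frac\mu2|\cdot-x|^2$. The function $F\circ\chi$ is $C^1$, so it has a minimizer $u$ on the closed ball of radius $\varepsilon$ about $0$. Put
$$q:=\chi(u),\qquad g:=\mu(x-q).$$

We first check that $u$ and $g$ are small. Since $\nabla L(0)=0$, Lemma 4.1 applies at $\bar x$ with the zero vector and gives $f(q)\ge f(\bar x)-\frac\rho2|q-\bar x|^2$. Therefore
$$0\ge F(q)-F(\bar x)\ge\frac{\mu-\rho}2|q-\bar x|^2-\mu|x-\bar x|\,|q-\bar x|.$$
As $\mu-\rho\ge\mu/2$, it follows that
$$|q-\bar x|\le4|x-\bar x|.\tag{7}$$
Hence $|g|\le5\mu|x-\bar x|\le\varepsilon$ and, by (3), $|u|\le4\delta/\mu<\varepsilon$.

Thus $u$ is an interior minimizer, and
$$0=\nabla(F\circ\chi)(u)=\nabla L(u)-J\chi(u)^\top g .$$
This is equation (4). By Lemma 4.1, inequality (5) holds for every $w$. Adding to it the identity
$$\frac\mu2|w-x|^2=\frac\mu2|q-x|^2-g^\top(w-q)+\frac\mu2|w-q|^2$$
gives
$$F(w)\ge F(q)+\frac{\mu-\rho}2|w-q|^2\qquad\text{for all }w\in\mathbb R^n.\tag{8}$$
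So $q=\chi(u)$ is the unique minimizer of $F$. The formula for $u$ is (3), and the second equality in (6) is Corollary 3.2. □

The last assertion of the theorem is [11, Thm. 5.3]. The full statement also covers parameters $\mu_k\ge\bar\mu$ with $\mu_k|x_k-\bar x|\to0$, a condition used for convex functions in [12]. The order $1/\mu$ of the admissible radius cannot be improved: for $f=|\cdot|$ on $\mathbb R$ we have $\mathcal M=\{0\}$, and $p_\mu(x)=0$ exactly when $\mu|x|\le1$.

The case of the Hare–Lewis theorem on which the original proof rests [11, Lemma 5.1] now becomes a consequence.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, let $p_k\to\bar x$ with $f(p_k)\to f(\bar x)$. Then $p_k\in\mathcal M$ for all large $k$ if and only if $\operatorname{dist}(0,\partial f(p_k))\to0$.*

*Proof.* If $p_k\in\mathcal M$ for large $k$, then $p_k=\chi(u_k)$ with $u_k\to0$, and the subgradients $\gamma(u_k)$ tend to $0$.

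Conversely, take $g_k\in\partial f(p_k)$ with $g_k\to0$. Let $\mu:=\bar\mu$ and $x_k:=p_k+g_k/\mu$. For large $k$ the point $p_\mu(x_k)$ lies in $\mathcal M$, and it tends to $\bar x$ by (7). So (A2) gives (5) with $(w,q,g)=(p_\mu(x_k),p_k,g_k)$. Completing the square as for (8) shows that $f+\frac\mu2|\cdot-x_k|^2$ is no larger at $p_k$ than at $p_\mu(x_k)$. By uniqueness, $p_k=p_\mu(x_k)\in\mathcal M$. □

## 5 Concluding remarks

Both halves of Theorem 4.2 come from equation (4). Its least-norm solution is the dual track, and with $g=\mu(x-\chi(u))$ it is the stationarity condition for the proximal problem on the primal track. The relative interior condition turns these small solutions into subgradients. Prox-regularity and prox-boundedness then turn stationarity into global minimality.

The implicit function theorem was used only to define the track that appears in the statement, and no second derivative was taken. The results therefore hold, with the same proofs, when the functions $f_i$ and $\varphi_\ell$ are only $C^1$ and the other assumptions are kept.
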